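# Segment and simplex criteria for strong vector set-valued equilibrium problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang characterized the nonemptiness and boundedness of the solution set of a strong vector set-valued equilibrium problem, assuming pseudomonotonicity, diagonal quasi-convexity and a barrier cone with nonempty interior. We replace the first two assumptions by a one-dimensional condition: on every line segment, the problem and its dual have the same nonempty solution set. Under closedness and convexity hypotheses weaker than those of Wang's main theorem, this condition is necessary and sufficient for the primal-dual equality and the coercivity characterization to hold on all closed convex subsets. The barrier assumption enters only the asymptotic cone criterion, and there it is weakened. We then treat problems of the first type without the dual problem, assuming cone-convexity, zero diagonal values and closedness. Solvability on all compact convex sets is decided by the simplices with at most $\max\{2,m\}$ vertices, where $m\le\infty$ counts the facets of the ordering cone. This number is optimal for every closed convex pointed cone that does not order the space totally.

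**MSC:** 49J40; 90C29; 52A35

**Keywords:** strong vector set-valued equilibrium problems; nonemptiness and boundedness; KKM mapping; Helly-type theorem

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $Y$ be a real normed space ordered by a closed convex pointed cone $C$, and let $F:K\times K\to 2^Y$ have nonempty values. The scalar equilibrium problem [1] has two strong set-valued extensions. The problem of the first type asks for $\bar x\in K$ with

$$\text{(FSVSEP)}\qquad F(\bar x,y)\subseteq C,\quad \forall y\in K,$$

and the problem of the second type asks for $\bar x\in K$ with

$$\text{(SSVSEP)}\qquad F(\bar x,y)\cap C\neq\emptyset,\quad \forall y\in K.$$

Their dual problems require $F(y,\bar x)\subseteq -C$ and $F(y,\bar x)\cap(-C)\ne\emptyset$, respectively, for all $y\in K$. None of these problems involves the interior of $C$, so they make sense for the positive cones of $\ell^p$ and $L^p$.

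Nonempty bounded solution sets were characterized through coercivity and recession conditions in [2, 3] for variational inequalities, in [4, 5] for scalar equilibrium problems, and in [6] for set-valued vector problems. Sufficient conditions for the existence of strong solutions appear in [7–9]. For (SSVSEP), Wang [10, Theorem 3.1] proved that four statements are equivalent: the solution set is nonempty, closed, convex and bounded; the dual solution set has these properties; an asymptotic cone is trivial; and a coercivity condition holds. Besides closedness, convexity and $F(x,x)=\{0\}$, he assumed that $F$ is pseudomonotone, that $F$ is strongly diagonally quasi-convex, and that the barrier cone of $K$ has nonempty interior.

Diagonal quasi-convexity is a KKM condition on all finite subsets of $K$. In the scalar convex case it follows from pseudomonotonicity. In the vector case it does not, and it cannot simply be deleted. It is therefore natural to ask what the exact hypothesis is, and how many points have to be tested.

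The closest results known to us concern the scalar dual problem. John [11] showed that a Minty variational inequality is solvable on all compact convex sets exactly when the operator is properly quasimonotone, which is again a condition on all finite sets; see [12] for related work on bifunctions. Lassonde [13] characterized monotone operators by Minty solvability on segments under all linear perturbations. Aussel and Hadjisavvas [14] showed that a quasimonotone operator is either properly quasimonotone or has a local Minty solution; see [5, 15] for related existence results for equilibrium problems.

In this paper we answer both questions. Under assumptions (A1)–(A3) below, which follow from those of [10, Theorem 3.1], we prove that the following is necessary and sufficient for the primal-dual equality and the coercivity characterization to hold on every closed convex subset of $K$:

*On each segment of $K$, the primal and dual solution sets are equal and nonempty.*

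No condition on the barrier cone is needed for this. The asymptotic cone criterion follows under a compactness condition weaker than Wang's. If the dual problem is left out of the test, segments no longer suffice in general. For $C$-convex problems of the first type with zero diagonal values and closed sets $\{x:F(x,y)\subseteq C\}$, we determine the exact number of vertices that must be tested, for every ordering cone. To our knowledge, the segment characterization and this Helly-type number are new.

Section 2 contains the notation and the lemmas. Section 3 proves the segment characterization and compares it with [10]. Section 4 proves the simplex criterion and its optimality.

## 2 Notations and preliminaries

We write $[x,y]$, $(x,y]$ and $(x,y)$ for segments, $\operatorname{co}A$ for the convex hull of $A$, and $B_r$ for the closed ball of radius $r$ about the origin. Weak convergence is denoted by $\rightharpoonup$. For $y\in K$, put

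$$G_1(y)=\{x\in K:F(x,y)\subseteq C\},\qquad M_1(y)=\{x\in K:F(y,x)\subseteq -C\},$$

$$G_2(y)=\{x\in K:F(x,y)\cap C\ne\emptyset\},\qquad M_2(y)=\{x\in K:F(y,x)\cap(-C)\neq\emptyset\}.$$

In Sections 2 and 3, $(G,M)$ stands for either $(G_1,M_1)$ or $(G_2,M_2)$. The two pairs coincide when $F$ is single-valued. The primal and dual solution sets on a convex set $L\subseteq K$ are

$$S(L)=L\cap\bigcap_{y\in L}G(y),\qquad S^D(L)=L\cap\bigcap_{y\in L}M(y).$$

If $L$ is also nonempty and closed, its asymptotic cone is
$$L^\infty=\{d\in X:y+td\in L,\ \forall y\in L,\ t>0\}.$$
Recall that $d\in L^\infty$ as soon as $L$ contains one half-line with direction $d$. We put

$$R(L)=\{d\in L^\infty: y+td\in M(y),\ \forall y\in L,\ t>0\}.$$

A mapping $T:L\to2^X$ is *KKM* if $\operatorname{co}A\subseteq\bigcup_{a\in A}T(a)$ for every finite $A\subseteq L$.

**Definition 2.1** (cf. [10]) The mapping $F$ is called

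(i) *pseudomonotone* if $G(y)\subseteq M(y)$ for all $y\in K$;

(ii) *strongly diagonally quasi-convex* if $M$ is KKM on $K$;

(iii) *$C$-convex in the second argument* if, for all $x,y_1,y_2\in K$ and $t\in(0,1)$,
$$tF(x,y_1)+(1-t)F(x,y_2)\subseteq F(x,ty_1+(1-t)y_2)+C.$$

By induction, (iii) extends to all finite convex combinations.

**Definition 2.2** A set $E\subseteq X$ is *narrow* if it contains no sequence with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup0$.

Bounded sets, finite-dimensional sets and subsets of narrow sets are narrow. Conditions of this kind are standard in recession analysis; see [4, 16].

**Lemma 2.1** [3, Proposition 2.2] *If the barrier cone $\operatorname{barr}(K)=\{x^*\in X^*:\sup_{x\in K}\langle x^*,x\rangle<\infty\}$ has nonempty interior, then $K$ is narrow.*

**Lemma 2.2** (Fan [17]) *Let $L$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $T:L\to2^L$ is KKM and has closed values, then $\bigcap_{y\in L}T(y)\ne\emptyset$.*

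The standing assumptions of Section 3 are as follows.

**(A1)** For each $y\in K$, we have $y\in G(y)\cap M(y)$, and $M(y)$ is closed and convex.

**(A2)** For each $y\in K$, the set $G(y)$ meets every segment of $K$ in a closed set.

**(A3)** If $u,y\in K$ are distinct, $x\in(u,y)$ and $u\in M(x)$, then $x\in G(y)$.

**Lemma 2.3** *Let $F$ be $C$-convex in the second argument, with $F(x,x)=\{0\}$ for all $x\in K$. Then (A3) holds for both types, and each $M_2(y)$ is convex.*

*Proof* Let $x=(1-t)u+ty$ with $0<t<1$, and suppose $-c\in F(x,u)$ for some $c\in C$. For each $v\in F(x,y)$ we have $-(1-t)c+tv\in F(x,x)+C=C$, so $v\in C$. This proves (A3) for both types.

Next, let $-c_i\in F(y,x_i)$ with $c_i\in C$, $i=1,2$. Then $-tc_1-(1-t)c_2=w+c$ for some $w\in F(y,tx_1+(1-t)x_2)$ and $c\in C$. Hence $w\in-C$, and $M_2(y)$ is convex. □

The next lemma is a local form of Minty's classical argument.

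**Lemma 2.4** *Assume (A1)–(A3).*

(i) *Let $x,y\in K$ be distinct. If $M(u)\cap[x,u)\neq\emptyset$ for all $u\in(x,y)$ sufficiently close to $x$, then $x\in G(y)$.*

(ii) *Let $L\subseteq K$ be convex and $x\in L$. If $x\in M(u)$ for all $u\in L$ in a neighborhood of $x$, then $x\in S(L)$. In particular, $S^D(L)\subseteq S(L)$.*

*Proof* In (i), choose $w\in M(u)\cap[x,u)$. Since $u\in(w,y)$, assumption (A3) gives $u\in G(y)$. Letting $u\to x$ and using (A2), we obtain $x\in G(y)$. For (ii), apply (i) to each $y\in L\setminus\{x\}$ and use $x\in G(x)$. □

We shall use two conditions, each concerning a pair of points $x,y\in K$.

**(P)** If $x\in S([x,y])$, then $x\in M(y)$.

**(Q)** If $x\notin M(y)$, then $M(x)\cap(x,y]\ne\emptyset$.

Pseudomonotonicity implies (P). Condition (Q) follows from *quasimonotonicity*, by which we mean that $x\notin M(y)$ implies $y\in M(x)$. Under (A1), it also follows from the two-point KKM property $[x,y]\subseteq M(x)\cup M(y)$. Indeed, if $x\notin M(y)$, then the points of $(x,y]$ near $x$ lie outside the closed set $M(y)$, and hence lie in $M(x)$.

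The following lemma passes from two points to any finite number. Its idea comes from the alternative of Aussel and Hadjisavvas [14].

**Lemma 2.5** *Assume (A1)–(A3) and (Q). Then, for every finite $A\subseteq K$,*
$$\operatorname{co}A\subseteq S(K)\cup\bigcup_{a\in A}M(a).$$

*Proof* Let $x=\sum_it_ia_i$ be a convex combination of points of $A$, with $x\notin M(a_i)$ for all $i$. Fix $y\in K\setminus\{x\}$. As the sets $M(a_i)$ are closed, every $u\in(x,y)$ near $x$ lies outside all of them.

For such $u$, condition (Q) shows that $M(u)$ meets each segment $(u,a_i]$. Since $M(u)$ is convex and contains $u$, there is $s\in(0,1)$ with $u+s(a_i-u)\in M(u)$ for all $i$. Averaging with the weights $t_i$ gives
$$u+s(x-u)\in M(u)\cap[x,u).$$
By Lemma 2.4(i), $x\in G(y)$. Since $y$ was arbitrary and $x\in G(x)$, we conclude that $x\in S(K)$. □

## 3 The nonemptiness and boundedness of the solution sets

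For a nonempty closed convex set $L\subseteq K$, consider the following statements.

(I) $S(L)$ is nonempty, closed, convex and bounded.

(II) $S^D(L)$ is nonempty, closed, convex and bounded.

(III) $R(L)=\{0\}$.

(IV) There is a bounded set $D\subseteq L$ such that each $x\in L\setminus D$ satisfies $x\notin M(y)$ for some $y\in D$.

(V) Every $d\in L^\infty\setminus\{0\}$ is the direction of some closed half-line $H\subseteq L$ for which $S(H)$ is nonempty and bounded.

For the second type and $L=K$, statements (I)–(IV) are those of [10, Theorem 3.1]. In place of the barrier assumption we use the following condition on $L$.

**(N)** The set $L\cap\bigcap_{a\in A}M(a)$ is narrow for some finite, possibly empty, set $A\subseteq L$.

**Theorem 3.1** *Assume (A1)–(A3). Then the following statements are equivalent:*

(a) *$S(J)=S^D(J)\neq\emptyset$ for every segment $J=[x,y]\subseteq K$;*

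(b) *(P) and (Q) hold;*

(c) *(P) holds and $F$ is strongly diagonally quasi-convex;*

(d) *for every nonempty closed convex $L\subseteq K$, we have $S(L)=S^D(L)$, and (I), (II), (IV) are equivalent.*

*If these statements hold, then (I) ⇒ (III) ⇔ (V) for every such $L$. If moreover $L$ satisfies (N), then all of (I)–(V) are equivalent.*

*Proof* We first establish three implications for a fixed nonempty closed convex set $L\subseteq K$.

*Step 1: (Q) and (IV) imply $S(L)\ne\emptyset$.* The set $D$ in (IV) is necessarily nonempty. Choose $r$ with $D\subseteq\operatorname{int}B_r$, and put $L_r=L\cap B_r$.

Suppose that $M$ is not KKM on $L_r$. Then Lemma 2.5 gives a point of $L_r\cap S(K)$, and this point belongs to $S(L)$.

Suppose that $M$ is KKM on $L_r$. The set $L_r$ is weakly compact, and the sets $M(y)\cap L_r$ are weakly closed by (A1). Lemma 2.2 gives $x\in S^D(L_r)$. Since $D\subseteq L_r$, condition (IV) forces $x\in D$. Thus $\|x\|<r$, and Lemma 2.4(ii) gives $x\in S(L)$.

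*Step 2: (N) and (III) imply (IV).* Suppose that (IV) fails. Taking $D=L\cap B_n$, we find $x_n\in L$ such that
$$\|x_n\|>n,\qquad x_n\in M(y),\quad\forall y\in L\cap B_n.$$
For large $n$, the point $x_n$ belongs to the narrow set in (N). By reflexivity, a subsequence satisfies $x_n/\|x_n\|\rightharpoonup d$, and narrowness gives $d\neq0$.

Fix $y\in L$ and $t>0$. For large $n$, convexity gives
$$y+\frac{t}{\|x_n\|}(x_n-y)\in L\cap M(y).$$
The set on the right is weakly closed, so it contains $y+td$. Hence $d\in R(L)$, contrary to (III).

*Step 3: (II) implies (III).* Let $x_0\in S^D(L)$ and $d\in R(L)$. For each $y\in L$, the closed convex set $L\cap M(y)$ contains both $x_0$ and the half-line $y+\mathbb R_+d$. It therefore contains $x_0+\mathbb R_+d$. Thus $x_0+\mathbb R_+d\subseteq S^D(L)$, and boundedness gives $d=0$.

We now prove the equivalence of (a)–(d).

(a) ⇒ (b). If $x\in S([x,y])$, then $x\in S^D([x,y])\subseteq M(y)$. This is (P). If $x\notin M(y)$, choose $w\in S^D([x,y])$. Then $w\in M(y)$, so $w\ne x$, and also $w\in M(x)$. This is (Q).

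(b) ⇒ (c). Suppose that $A\subseteq K$ is finite and $x\in\operatorname{co}A\setminus\bigcup_{a\in A}M(a)$. By Lemma 2.5, $x\in S(K)$. In particular $x\in S([x,a])$ for each $a\in A$. Now (P) gives $x\in M(a)$, a contradiction.

(c) ⇒ (d). Condition (P) gives $S(L)\subseteq S^D(L)$, and Lemma 2.4(ii) gives the reverse inclusion. The common set is closed and convex by (A1). Hence (I) ⇔ (II).

Assume (IV). The KKM property implies (Q), so $S(L)\ne\emptyset$ by Step 1. Also $S^D(L)\subseteq D$. Hence (II) holds.

Conversely, assume (II). Choose $x_0\in S^D(L)$ and $r>0$ with $S(L)\subseteq x_0+B_r$. Put
$$D=L\cap(x_0+B_{r+2}).$$
Given $x\in L\setminus D$, let $p\in[x_0,x]$ satisfy $\|p-x_0\|=r+1$. Then $p\notin S(L)$. By Lemma 2.4(ii), there is $y\in L$ with $\|y-p\|<1$ and $p\notin M(y)$. In particular, $y\in D$. The convex set $M(y)$ contains $x_0$ but not $p$, so it does not contain $x$. This proves (IV).

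(d) ⇒ (a). For $L=J$, statement (IV) holds with $D=J$.

Finally, assume (a)–(d). Step 3 gives (I) ⇒ (III), and Step 2 gives the converse under (N).

It remains to compare (III) and (V). Let $d\in L^\infty\setminus\{0\}$, and let $H\subseteq L$ be a closed half-line with direction $d$. Since $H$ is narrow, what we have proved shows that $S(H)$ is nonempty and bounded if and only if $R(H)=\{0\}$. The latter means that $y+td\notin M(y)$ for some $y\in H$ and $t>0$. Every $y\in L$ lies on a half-line in $L$ with direction $d$. Consequently, $d\notin R(L)$ if and only if some such $H$ has a nonempty bounded solution set. Thus (III) ⇔ (V). □

**Corollary 3.1** *Consider the second type. Suppose that $F(x,x)=\{0\}$ on $K$, that $F$ is $C$-convex in the second argument, that all the sets $M_2(y)$ are closed, and that (A2) holds. If $F$ is pseudomonotone, then statement (d) holds if and only if (SSVSEP) is solvable on every segment of $K$. In that case, (I)–(V) are equivalent on every nonempty closed convex $L\subseteq K$ satisfying (N).*

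*Proof* Assumptions (A1)–(A3) hold by Lemma 2.3. Pseudomonotonicity and Lemma 2.4(ii) give $S(J)=S^D(J)$ on every segment $J$. Apply Theorem 3.1. □

**Remark 3.1** Theorem 3.1 contains [10, Theorem 3.1]. Indeed, Wang's hypotheses give (A1)–(A3) by Lemma 2.3, they give (c), and they give (N) with $A=\emptyset$ by Lemma 2.1. The improvements are the following.

(i) Pseudomonotonicity and diagonal quasi-convexity are replaced by (a), which is also necessary for (d). In the presence of (P), the KKM property for all finite sets is a consequence of the two-point condition (Q).

(ii) Closedness of $G(y)$ is required only on segments. The $C$-convexity of $F$ is replaced by its two consequences in Lemma 2.3.

(iii) The barrier assumption disappears from (I) ⇔ (II) ⇔ (IV), as in the scalar results [2, 5]. For (III), it is replaced by (N), which admits sets containing lines.

(iv) Under (N), statements (a) and (V) reduce the problem entirely to subproblems on segments and half-lines.

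**Remark 3.2** The necessity of (a) refers to all closed convex subsets simultaneously. A problem may be solvable on $K$ although (a) fails. For the first type, convexity of $M_1(y)$ is an assumption of Theorem 3.1, whereas Lemma 2.3 supplies it when $F$ is single-valued and $C$-convex with zero diagonal values. We therefore do not claim to recover the first-type statement [10, Theorem 3.2] in full.

The first example shows that Theorem 3.1 is strictly more general than Wang's theorem.

**Example 3.1** Let $X=K=\ell^2$, $Y=\ell^p$ with $1\le p<\infty$, and $C=\ell^p_+$. Fix $c\in C\setminus\{0\}$, and put
$$F(x,y)=\{\langle y,y-x\rangle c\}.$$
This mapping is continuous and $C$-convex in the second argument, with $F(x,x)=\{0\}$. So (A1)–(A3) hold.

On a segment $J$, both $S(J)$ and $S^D(J)$ are described by the inequalities $\langle x,y-x\rangle\ge0$, $y\in J$. Hence both consist of the point of least norm in $J$, and (a) holds. Each set $M(y)=\{x:\langle x,x-y\rangle\le0\}$ is bounded, so (N) holds.

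However, $\operatorname{barr}(K)=\{0\}$, and $F(x,-x)=F(-x,x)=\{2\|x\|^2c\}$. Thus $F$ is neither pseudomonotone nor quasimonotone.

The next two examples show that neither (A3) nor (N) can be deleted.

**Example 3.2** Let $K$ be a solid equilateral triangle of side $2$ in the Euclidean plane. Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and
$$F(x,y)=\{\max\{\|x-y\|-1,0\}\,(1,-1)\}.$$
Then $G(y)=M(y)=K\cap(y+B_1)$, so (A1) and (A2) hold. The midpoint of each segment is a solution on that segment, so (a) holds. Statement (IV) holds with $D=K$. Nevertheless $S(K)=\emptyset$, because the smallest disc containing $K$ has radius $2/\sqrt3>1$.

**Example 3.3** This is a standard type of example. Let $X=K=\ell^2$, $Y=\mathbb R$, $C=\mathbb R_+$, and
$$F(x,y)=\{\varphi(y)-\varphi(x)\},\qquad \varphi(x)=\sum_{n\ge1}n^{-2}(x_n-1)^2.$$
Then (A1)–(A3) and (a) hold. Since $\varphi$ tends to infinity along every half-line, $R(K)=\{0\}$. But $\inf\varphi=0$ is not attained, so $S(K)=\emptyset$.

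The existence part of the proof does not use (P).

**Theorem 3.2** *Assume (A1)–(A3) and (Q). Let $L\subseteq K$ be nonempty, closed and convex. If $L$ satisfies (IV), or satisfies both (N) and (III), then $S(L)\neq\emptyset$.*

*Proof* This is the content of Steps 1 and 2 above. □

In particular, the existence assertion of [10, Theorem 3.1] survives when pseudomonotonicity is deleted and diagonal quasi-convexity is assumed only for two points. For scalar quasimonotone problems, existence results of this kind are due to [5, 14].

## 4 The simplex criterion for (FSVSEP)

We now test solvability of the primal problem alone. Throughout this section $G=G_1$, so all single-valued problems are included. We use the following assumptions.

**(B1)** $F(x,x)=\{0\}$ for all $x\in K$, and $F$ is $C$-convex in the second argument.

**(B2)** $G(y)$ is closed for every $y\in K$.

For $z=(1-\tau)x+\tau y$ with $0<\tau<1$, assumption (B1) gives $\tau F(x,y)\subseteq F(x,z)+C$. Hence

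$$x\notin G(y)\quad\Longrightarrow\quad x\notin G(z),\ \ \forall z\in(x,y].\tag{4.1}$$

**Definition 4.1** Let $Y_0=C-C$ be the linear span of $C$. Denote by $m(C)$ the least number $m$ of linear functionals $\xi_1,\dots,\xi_m$ on $Y_0$ such that
$$C=\{v\in Y_0:\xi_j(v)\ge0,\ j=1,\dots,m\}.$$
If there is no such finite family, put $m(C)=\infty$. Finally, put $h(C)=\max\{2,m(C)\}$.

For a finite-dimensional polyhedral cone, $m(C)$ is the number of facets. For example, $h(\mathbb R^m_+)=m$ when $m\ge2$. Every infinite-dimensional pointed cone, and every Lorentz cone of dimension at least three, has $h(C)=\infty$.

The next lemma turns a failure of the KKM property into a small simplex without solutions. The idea that positively dependent improving directions produce local cycles is familiar from Schofield's work on voting [18].

**Lemma 4.1** *Assume (B1) and (B2). Let $y_1,\dots,y_k\in K$ be affinely independent, with $k\geq2$. Let $x=\sum_it_iy_i$, where $t_i>0$ and $\sum_it_i=1$. If $x\notin G(y_i)$ for all $i$, then every neighborhood of $x$ contains a simplex $\Delta\subseteq K$ with $k$ vertices such that $S(\Delta)=\emptyset$.*

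*Proof* For $\varepsilon>0$, define
$$p_i=\frac{x+\varepsilon\sum_{j<i}t_jy_j}{1+\varepsilon\sum_{j<i}t_j},\qquad i=1,\dots,k+1.$$
These points belong to $K$, and $p_{k+1}=p_1=x$. Moreover, for $1\le i\le k$,

$$p_{i+1}=(1-s_i)p_i+s_iy_i,\qquad s_i=\frac{\varepsilon t_i}{1+\varepsilon\sum_{j\le i}t_j}\in(0,1).\tag{4.2}$$

The affine hull of $p_1,\dots,p_k$ thus contains every $y_i$. Hence $\Delta=\operatorname{co}\{p_1,\dots,p_k\}$ is a simplex with $k$ vertices. It shrinks to $x$ as $\varepsilon\to0$. By (B2), for small $\varepsilon$ it lies in the prescribed neighborhood and misses all the sets $G(y_i)$.

Let $z=\sum_j\lambda_jp_j\in\Delta$, and choose $i$ with $\lambda_i>0$. By (4.2),
$$z_\tau:=(1-\tau)z+\tau y_i=(1-\tau)z+\frac{\tau}{s_i}p_{i+1}-\frac{\tau(1-s_i)}{s_i}p_i.$$
For small $\tau>0$, all barycentric coordinates of $z_\tau$ are nonnegative, so $z_\tau\in\Delta$. Since $z\notin G(y_i)$, implication (4.1) gives $z\notin G(z_\tau)$. Therefore $z\notin S(\Delta)$. □

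**Theorem 4.1** *Assume (B1) and (B2). Then the following statements are equivalent:*

(a) *every point of $K$ has a neighborhood $U$ such that $S(\Delta)\neq\emptyset$ for each simplex $\Delta\subseteq K\cap U$ with at most $h(C)$ vertices;*

(b) *$G$ is KKM on $K$;*

(c) *$S(L)\ne\emptyset$ for every nonempty norm compact convex set $L\subseteq K$.*

*If all the sets $G(y)$ are weakly closed, these statements are also equivalent to:*

(d) *$S(L)$ is nonempty and bounded for every nonempty closed convex $L\subseteq K$ for which there is $r>0$ such that*

$$\forall x\in L\setminus B_r\quad\exists y\in L:\qquad\|y\|\le\|x\|,\quad F(x,y)\not\subseteq C.\tag{4.3}$$

*Proof* (b) ⇒ (c) follows from Lemma 2.2, and (c) ⇒ (a) is immediate.

(a) ⇒ (b). Suppose that $G$ is not KKM. Choose a convex combination $x=\sum_{i=1}^kt_iy_i$ of points of $K$, with $x\notin G(y_i)$ for all $i$, and with $k$ as small as possible. Minimality and Carathéodory's theorem show that all $t_i$ are positive and that the $y_i$ are affinely independent. Since $x\in G(x)$, we have $k\ge2$. By Lemma 4.1, it suffices to prove that $k\le h(C)$.

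Choose $v_i\in F(x,y_i)\setminus C$. We claim that

$$\sum_{i\in I}t_iv_i\in C\qquad\text{whenever }I\subseteq\{1,\dots,k\},\ |I|\ge2.\tag{4.4}$$

Let $y_I$ and $v_I$ be the averages of the $y_i$ and of the $v_i$, $i\in I$, with weights proportional to $t_i$. By $C$-convexity, $v_I\in F(x,y_I)+C$. If $v_I\notin C$, then $F(x,y_I)\not\subseteq C$. We could then replace the points $y_i$, $i\in I$, by the single point $y_I$, contradicting minimality. This proves (4.4).

We may assume that $k\ge3$ and $m(C)<\infty$. For distinct $i,j,l$, relation (4.4) gives
$$t_iv_i=(t_iv_i+t_jv_j+t_lv_l)-(t_jv_j+t_lv_l)\in C-C.$$
So each $v_i$ lies in $Y_0\setminus C$, and violates one of the $m(C)$ inequalities defining $C$. By (4.4), no two of these vectors violate the same inequality. Hence $k\le m(C)$.

Now suppose that the sets $G(y)$ are weakly closed.

(b) ⇒ (d). Choose $\rho>r$ with $L\cap B_\rho\ne\emptyset$. Lemma 2.2, applied in the weak topology, gives $x\in S(L\cap B_\rho)$. By (4.3), $\|x\|\le r$. If $x\notin G(y)$ for some $y\in L$, then (4.1) gives $x\notin G(z)$ for points $z\in(x,y]\cap B_\rho$. This is impossible, so $x\in S(L)$. Finally, (4.3) gives $S(L)\subseteq B_r$.

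(d) ⇒ (c). A bounded set satisfies (4.3) vacuously for large $r$. □

The truncation used in (d) is the usual coercivity argument; compare [2, 5]. The point of the theorem is the reduction to $h(C)$ vertices. We now show that this number is exact.

**Theorem 4.2** *Suppose that $C\cup(-C)\neq Y$, and let $k$ be an integer with $2\le k\le h(C)$. Then there are a space $X$ of dimension $k-1$ and a single-valued Lipschitz mapping $F$ on $X\times X$, satisfying (B1) and (B2) with $K=X$, such that:*

(i) *$S(L)\ne\emptyset$ for every nonempty compact convex $L\subseteq X$ of dimension at most $k-2$;*

(ii) *$S(\Delta)=\emptyset$ for some simplex $\Delta$ with $k$ vertices.*

*Proof* For $k=2$, choose $v\notin C\cup(-C)$ and put $F(x,y)=\{(y-x)v\}$ on $\mathbb R\times\mathbb R$. Every singleton is solvable, but $S([0,1])=\emptyset$. From now on, let $3\le k\le m(C)$.

*Step 1: boundary points of the cone.* If $Y_0$ is finite-dimensional, put $Y_1=Y_0$. Otherwise, let $Y_1$ be the span of $k$ linearly independent vectors of $C$. In both cases, $C_1=C\cap Y_1$ is a closed convex cone with nonempty interior in $Y_1$. Interiors and boundaries below are taken in $Y_1$.

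The cone $C_1$ is not the intersection of fewer than $k$ half-spaces of $Y_1$ bounded by hyperplanes through the origin. In the first case, this follows from $k\le m(C)$. In the second case, such an intersection would contain a line.

A full-dimensional closed convex set in a finite-dimensional space is the intersection of its tangent half-spaces [19, Theorem 18.8]. Here a supporting half-space is *tangent* if its boundary is the unique supporting hyperplane at some point of the set. All supporting hyperplanes of $C_1$ pass through the origin. Hence there are boundary points $b_1,\dots,b_k$ of $C_1$ whose supporting hyperplanes are unique and pairwise distinct.

If $a\in\mathbb R^k_+$ has at least two positive coordinates, then

$$\sum_ia_ib_i\in\operatorname{int}C_1.\tag{4.5}$$

Otherwise, a nonzero functional that is nonnegative on $C_1$ would vanish at this sum. It would then vanish at two of the $b_i$, and their supporting hyperplanes would coincide.

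*Step 2: moving the points outside the cone.* For $a\in\mathbb R^k_+$, write $|a|=\sum_ia_i$. The set
$$\Sigma=\{a\in\mathbb R^k_+:|a|=1,\ \max_ia_i\le1-1/k\}$$
is compact, and each of its elements has at least two positive coordinates. Fix $c\in\operatorname{int}C_1$. By (4.5), there is $\eta>0$ such that $\sum_ia_ib_i-\eta c\in C_1$ for all $a\in\Sigma$.

Put $u_i=b_i-\eta c$. Since $b_i$ is a boundary point of $C_1$, we have $u_i\notin C$. Since $(1/k,\dots,1/k)\in\Sigma$, we have $e:=\sum_iu_i\in C$. By homogeneity,

$$a\in\mathbb R^k_+,\quad\sum_ia_iu_i\notin C\quad\Longrightarrow\quad\max_ia_i>(1-1/k)|a|.\tag{4.6}$$

In this situation, all coordinates of $a$ except one are strictly smaller than $|a|/k$.

*Step 3: the mapping.* Let $\mathbf 1=(1,\dots,1)$ and $X=\mathbb R^k/\mathbb R\mathbf 1$. For $v\in X$, let $a(v)$ be the representative of $v$ whose least coordinate is zero. Define
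$$\Phi(v)=\sum_ia_i(v)u_i,\qquad F(x,y)=\{\Phi(y-x)\}.$$
For any representative $w$ of $v$,
$$\Phi(v)=\sum_iw_iu_i-\Big(\min_iw_i\Big)e.$$
The function $w\mapsto-\min_iw_i$ is convex and $e\in C$. Therefore $\Phi$ is $C$-convex. It is also Lipschitz and positively homogeneous. Thus (B1) and (B2) hold.

*Step 4: proof of (i).* By Lemma 2.2, it suffices to show that $G$ is KKM on $L$. Suppose not. Carathéodory's theorem gives a convex combination $x=\sum_{q=1}^lt_qy_q$ with $l\le k-1$, $t_q>0$ and $\Phi(y_q-x)\notin C$.

Put $a^q=t_q\,a(y_q-x)$. The vector $\sum_qa^q$ represents $0\in X$. So it equals $\sigma\mathbf 1$ for some $\sigma$, and $k\sigma=\sum_q|a^q|$. By (4.6), each $a^q$ has only one coordinate that is not strictly smaller than $|a^q|/k$. Since $l<k$, there is an index $j$ such that $a^q_j<|a^q|/k$ for every $q$. Hence
$$\sigma=\sum_qa^q_j<\frac1k\sum_q|a^q|=\sigma,$$
a contradiction.

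*Step 5: proof of (ii).* Let $y_i\in X$ be the class of the $i$th unit vector. These points are affinely independent, their barycenter is $0$, and $\Phi(y_i)=u_i\notin C$. Lemma 4.1, applied with $x=0$, gives the required simplex. □

**Remark 4.1** Theorems 4.1 and 4.2 show that, under (B1) and (B2), the optimal number of vertices for the cone $\mathbb R^m_+$, $m\ge2$, is exactly $m$. This number does not depend on the decision space. For $\ell^p_+$, $L^p_+[0,1]$ and the three-dimensional Lorentz cone, no finite number works for all decision spaces.

**Remark 4.2** The mappings of Theorem 4.2 satisfy (A1)–(A3). For $k\geq3$, they are solvable on every segment but not on every compact convex set. Hence, whenever $m(C)\ge3$, statement (a) of Theorem 3.1 cannot be weakened to primal solvability on segments. Once the primal and dual solutions agree on segments, two vertices suffice for every ordering cone.
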